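\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Ass}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{Rem}{Remark}[section]
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\rank}{rank}
\newcommand{\Normal}{\mathbf{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hS}{\hat{\Sigma}}
\newcommand{\hhS}{\hat{\hat{\Sigma}}}
\newcommand{\hht}{\hat{\hat{\theta}}}

\title{Comparison of two populations:\\ a short proof of the null distribution of the residual spikes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Mari\'etan and Morgenthaler on residual spikes, the extreme eigenvalues used to test the equality of two large spiked covariance matrices. After whitening, each filtered covariance estimate is close to an explicit matrix, and one Rayleigh--Ritz step gives all the residual spikes up to $O_p(1/m)$, where $m$ is the dimension.

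Perturbations of order $1$ and of order $k$ are treated together. The argument also covers two points that the original paper leaves unproved, namely equal spikes and joint normality. It shows that the variance stated there for the smallest residual spike is wrong in general. The corrected value agrees with that paper's simulations.
\end{abstract}

\section{Introduction}

When the number of variables is comparable to the number of observations, the leading eigenvalues and eigenvectors of an estimated covariance matrix are biased. Random matrix theory describes this bias for spike models; see \citet{BGN} for the limits and \citet{BY} for the fluctuations of the eigenvalues. One consequence is that the ratio of two estimates of the \emph{same} covariance matrix has isolated eigenvalues far from $1$, even after the noise has been filtered out. \citet{MM1} call them residual spikes. Their null distribution is the main result of \citet[Theorem 2.1]{MM3}.

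The only earlier proof we know runs through three papers, which we call Parts I, II and III \citep{MM1,MM2,MM3}. Part I treats one spike, using the joint law of the sample eigenvalues and of an angle between sample eigenvectors. Part II proves invariance theorems that carry eigenvalues, angles and dot products over to $k$ distinct spikes. Part III splits the ratio into $k$ matrices of rank two, diagonalises each of them, and computes the scalar products between their eigenvectors.

This paper gives a proof in which no individual sample eigenvector is estimated. The spectrum of the ratio does not change if both estimates are whitened by the true covariance matrix. The whitened estimates are bounded, and their low-rank parts are determined by $k$ columns. Approximate eigenvectors of the ratio can then be written in one line, and the fluctuations come from the $k\times k$ corner of a quadratic polynomial in the two noise matrices.

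The tools are classical. Recovering a low-rank matrix from a few columns is the idea of the Nystr\"om method \citep{WS,DM}. Lemma \ref{lem:ritz} is a quadratic residual bound of the kind found in \citet{St} and \citet{Ma}. Lemma \ref{lem:corner} combines known limit theorems for corners of invariant matrices and of Haar matrices; see \citet{Me}, \citet{Ji} and Theorem 3.1 of Part I. We prove the versions we need, using only textbook linear algebra and the classical limit theorems. The description of the answer by two $k\times k$ matrices $H^\pm$ is due to Part III.

Section \ref{sec:stat} defines the statistic, states Theorem \ref{th:main} and compares it with the printed version. Section \ref{sec:appl} applies it to the calibration of the test. The proof is in Appendix \ref{app:proof}.

\section{Test statistic}\label{sec:stat}

Under the null hypothesis, the two $m\times m$ covariance estimates are
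\[
\hS_{X,P}=P^{1/2}W_XP^{1/2}\quad\text{and}\quad\hS_{Y,P}=P^{1/2}W_YP^{1/2}
\]
with a common perturbation $P$. We use the perturbations
\[
P_k=I_m+\sum_{s=1}^k(\theta_s-1)e_se_s^t\quad\text{and}\quad \tilde P_i=I_m+(\theta_i-1)e_ie_i^t,\quad i=1,\dots,k.
\]
Let $\mu_X$ be the empirical spectral distribution of $W_X$ and $M_{s,X}$ its $s$th moment. We write $\var_X$ and $\cov_X$ for variances and covariances of functions under $\mu_X$. The same notation is used for $Y$, and $M_2=(M_{2,X}+M_{2,Y})/2$.

\begin{Ass}\label{ass}
The order $k$ and the constants $C,\delta>0$ are fixed, and $m\to\infty$.
\begin{itemize}
\item[(A1)] $W_X=O_X\Lambda_XO_X^t$ and $W_Y=O_Y\Lambda_YO_Y^t$, where $O_X,O_Y$ are independent Haar orthogonal matrices. The diagonal matrices $\Lambda_X,\Lambda_Y$ are independent of them and have trace $m$ and entries in $[0,C]$.
\item[(A2)] $\min_s\theta_s/\sqrt m\to\infty$.
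\item[(A3)] $M_2\ge 1+\delta$.
\end{itemize}
\end{Ass}

Condition (A2) includes the case $\theta_s=p_s\theta$, $\sqrt m/\theta\to0$ of Part III. Condition (A3) is the non-degeneracy assumed there, and we return to it in Section \ref{sec:disc}. All statements are conditional on the spectra, so $\Lambda_X$ and $\Lambda_Y$ are treated as arbitrary deterministic sequences. Eigenvalues $\lambda_1(\cdot)\ge\lambda_2(\cdot)\ge\cdots$ are listed in decreasing order.

\begin{Def}\label{def}
Let $\hS$ have eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_m$ and orthonormal eigenvectors $\hat u_i$. For a perturbation of order $k$, the \textbf{filtered estimate} is
\[
\hhS=I_m+\sum_{s=1}^k(\hht_s-1)\hat u_s\hat u_s^t,\qquad
\frac1{\hht_s-1}=\frac1{m-k}\sum_{i>k}\frac{\hat\lambda_i}{\hat\lambda_s-\hat\lambda_i}.
\]
The \textbf{residual spikes} are the eigenvalues different from $1$ of
\[
T_P=\hhS_{X,P}^{-1/2}\,\hhS_{Y,P}\,\hhS_{X,P}^{-1/2}.
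\]
\end{Def}

\subsection{Null distribution}

The location of the residual spikes is described by
\[
\lambda^\pm=M_2\pm\sqrt{M_2^2-1},\qquad \zeta^\pm=\lambda^\pm-1 .
\]
For their fluctuations, put $\beta_X^\pm=1+2M_{2,X}-\lambda^\mp$ and $\beta_Y^\pm=1+2M_{2,Y}-\lambda^\pm$. Define
\begin{align*}
\phi_X^\pm(x)&=x^2-M_{2,X}-\beta_X^\pm(x-1),\\
B_X^\pm&=\var_X(\phi_X^\pm)=(\beta_X^\pm)^2(M_{2,X}-1)-2\beta_X^\pm(M_{3,X}-M_{2,X})+M_{4,X}-M_{2,X}^2,
\end{align*}
and likewise $\phi_Y^\pm$ and $B_Y^\pm$. Finally, let
\begin{align}
\Phi^\pm&=\phi_X^\pm(W_X)+\phi_Y^\pm(W_Y)-(W_X-I)(W_Y-I)-(W_Y-I)(W_X-I),\label{eq:Phi}\\
v^\pm&=B_X^\pm+B_Y^\pm+2(M_{2,X}-1)(M_{2,Y}-1),\notag\\
v^0&=\cov_X(\phi_X^+,\phi_X^-)+\cov_Y(\phi_Y^+,\phi_Y^-)+2(M_{2,X}-1)(M_{2,Y}-1),\notag\\
\eta^\pm&=(\zeta^\pm-2M_2+2)^2+2(M_2-1),\qquad
(\sigma^\pm)^2=\frac{(\lambda^\pm)^2\,v^\pm}{2(M_2^2-1)}.\label{eq:sigma}
\end{align}
The scalar parameters depend on $m$ and are bounded. We write $\xi_m\sim\Normal(0,s_m^2)+o_p(1)$ if $\xi_m$ converges in law to $\Normal(0,s^2)$ along every subsequence on which $s_m^2\to s^2$. Joint asymptotic normality is understood in the same way.

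\begin{Th}\label{th:main}
Suppose that Assumption \ref{ass} holds.
\begin{enumerate}
\item For a perturbation of order $1$,
\begin{align*}
\sqrt m\,\big(\lambda_{\max}(T_{P_1})-\lambda^+\big)&\sim\Normal\big(0,(\sigma^+)^2\big)+o_p(1),\\
\sqrt m\,\big(\lambda_{\min}(T_{P_1})-\lambda^-\big)&\sim\Normal\big(0,(\sigma^-)^2\big)+o_p(1).
\end{align*}
\item For a perturbation of order $k$, let
\[
\hat\zeta_i^+=\lambda_{\max}(T_{\tilde P_i})-1,\qquad
\hat\zeta_i^-=\lambda_{\min}(T_{\tilde P_i})-1,\qquad
w_{i,j}^\pm=\Phi^\pm_{i,j}/\eta^\pm .
\]
Let $H^\pm$ be the symmetric $k\times k$ matrix with diagonal entries $\hat\zeta_i^\pm$ and off-diagonal entries $\zeta^\pm w_{i,j}^\pm$. Then
\begin{align*}
\lambda_{\max}(T_{P_k})&=\lambda_{\max}(H^+)+1+O_p(1/m),\\
\lambda_{\min}(T_{P_k})&=\lambda_{\min}(H^-)+1+O_p(1/m).
\end{align*}
The two matrices $\sqrt m\,(H^\pm-\zeta^\pm I_k)$ are jointly asymptotically normal, with
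\[
\sqrt m\,(\hat\zeta_i^\pm-\zeta^\pm)\sim\Normal\big(0,(\sigma^\pm)^2\big)+o_p(1),\qquad
\sqrt m\,w_{i,j}^\pm\sim\Normal\Big(0,\frac{v^\pm}{(\eta^\pm)^2}\Big)+o_p(1)\quad(i\ne j).
\]
Entries in different positions $i\le j$ are asymptotically independent. The entries of the two matrices in the same position $(i,j)$ have asymptotic covariance $-(1+\delta_{ij})v^0/\big(4(M_2^2-1)\big)$.
\end{enumerate}
\end{Th}

(Proof in Appendix \ref{app:proof}.)

\begin{Rem}\label{rem:std}
Division by $\sigma^\pm$ gives standard normal limits in part 1 whenever $\sigma^\pm$ stays away from $0$. Since $v^\pm\ge2(M_{2,X}-1)(M_{2,Y}-1)$, this is automatic when the variances of both spectra stay away from $0$.
\end{Rem}

\paragraph{Special case}
For Marchenko--Pastur spectra with ratios $c_X=m/n_X$ and $c_Y=m/n_Y$, we have $B_X^\pm=c_X(\beta_X^\pm-2-c_X)^2+c_X^2$, and likewise for $Y$. With $c=(c_X+c_Y)/2$, $d=(c_X-c_Y)/2$ and $r=\sqrt{c(c+2)}$, this gives
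\begin{equation}\label{eq:MP}
\lambda^\pm=1+c\pm r,\qquad v^\pm=2c(d\pm r)^2+4c^2,\qquad
(\sigma^\pm)^2=(\lambda^\pm)^2\,\frac{(d\pm r)^2+2c}{c+2}.
\end{equation}

\subsection{Discussion}\label{sec:disc}

We now compare Theorem \ref{th:main} with the statement printed in Part III.

\paragraph{The largest residual spike}
The long expression for $(\sigma^+)^2$ in Parts I and III equals the one in \eqref{eq:sigma}. Appendix \ref{app:var} gives the conversion.

\paragraph{The smallest residual spike}
Parts I and III state that $(\sigma^-)^2=(\lambda^-)^4(\sigma^+)^2$. This is false in general. By \eqref{eq:sigma} it would mean $v^-=v^+$, whereas \eqref{eq:MP} gives $v^--v^+=4cr(c_Y-c_X)$. The relation becomes true if $X$ and $Y$ are interchanged in $\sigma^+$, because interchanging the samples inverts the residual spikes. The simulations of Part III support the correction, as Table \ref{tab} shows.

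\begin{table}[ht]
\centering
\begin{tabular}{rr|ccc}
$n_X$&$n_Y$&predicted in Part III&simulated in Part III&$\sigma^-/\sqrt m$ from \eqref{eq:MP}\\\hline
500&100&0.003&0.009&0.0092\\
1000&100&0.003&0.010&0.0102\\
2000&100&0.003&0.011&0.0108\\
2000&500&0.008&0.013&0.0131
\end{tabular}
\caption{Standard deviation of the smallest residual spike for normal data, $m=1000$ and $k=1$. The third and fourth columns are taken from Table 4 of Part III.}\label{tab}
\end{table}

\paragraph{Misprints}
We have also corrected four misprints. The printed theorem has $\lambda_{\max}(H^-)$ for $\lambda_{\min}(H^-)$, exponents $1/2$ for $-1/2$ in $\hat\zeta_i^\pm$, the term $\zeta^\pm-2M_2+1$ for $\zeta^\pm-2M_2+2$ in $\eta^\pm$, and two wrong signs in the middle term of $B_Y^+$. The intended forms all appear in Section D.3 of Part III. With them, $v^+/(\eta^+)^2$ reduces to the value $\sigma_w^2$ given there for Marchenko--Pastur spectra.

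\paragraph{Non-degeneracy}
Condition (A3) says that $\lambda^+-\lambda^-$ stays away from $0$. Part III takes this as part of its asymptotic regime; see the remark that closes its Section D.3.5. It cannot simply be dropped. If $W_X=I$ and $W_Y$ has spectrum $(3/2,1/2,1,\dots,1)$, then $\sqrt m(\lambda^+-1)\to2^{-1/2}$ and $(\sigma^+)^2\to1/8$. Since $\lambda_{\max}(T_{P_1})\ge1$, the standardised statistic is at least $-2+o(1)$ and has no standard normal limit.

\paragraph{Multiple eigenvalues and normality}
Part III supports the case of equal $\theta_s$ by simulation only, and it marks the normality of $w_{i,j}^\pm$ as unproved. Both are included in Theorem \ref{th:main}.

\section{An application}\label{sec:appl}

\subsection{Critical values}

Suppose that $\sigma^\pm$ stay away from $0$. Let $\mathcal Z_k$ be a symmetric $k\times k$ matrix whose entries on and above the diagonal are independent and centred normal, with variance $1$ on the diagonal and $1/2$ elsewhere. Since $(\sigma^\pm)^2=2(\zeta^\pm/\eta^\pm)^2v^\pm$ by \eqref{eq:ident} below, Theorem \ref{th:main} shows that each of
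\[
\sqrt m\,\frac{\lambda_{\max}(T_{P_k})-\lambda^+}{\sigma^+}\qquad\text{and}\qquad
\sqrt m\,\frac{\lambda^--\lambda_{\min}(T_{P_k})}{\sigma^-}
\]
converges in law to $\lambda_{\max}(\mathcal Z_k)$. Rejecting when either exceeds the $1-\gamma/2$ quantile of this law gives a test of asymptotic level at most $\gamma$. By \eqref{eq:bulk}, the unknown moments may be replaced by those of the $m-k$ smallest sample eigenvalues.

The correction of $\sigma^-$ matters here. For $k=1$, $c_X=1/2$ and $c_Y=10$, the printed value is about $0.31$ times the true one. A lower-tail test of nominal level $2.5\%$ based on it has asymptotic level about $27\%$.

\subsection{Conclusion}

The upper and the lower residual spikes each fluctuate like the spectrum of a $k\times k$ Gaussian orthogonal ensemble, whatever the relative sizes of the $\theta_s$. The proof explains why: after whitening, the $\theta_s$ enter the first-order expansion only through a diagonal shift of order $1/\theta_s$.

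\appendix
\section{Proof of the main theorem}\label{app:proof}

\subsection{Notations}

Put $\eps=m^{-1/2}$. For a matrix, $O(\eps^a)$ means that its operator norm is $O_p(\eps^a)$. Assertions such as invertibility hold with probability tending to one. It suffices to prove the theorem along a further subsequence of any given subsequence, so we assume that $\mu_X$ and $\mu_Y$ converge weakly on $[0,C]$. All their moments then converge.

Let $E=(e_1,\dots,e_k)\in\mathbb R^{m\times k}$, $Q=I-EE^t$ and $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_k)$. Then
\[
P:=P_k=E\Theta E^t+Q,\qquad\|\Theta^{-1}\|=o(\eps).
\]
Everything below applies equally to $\tilde P_i$, with $k=1$, $E=e_i$ and $\Theta=\theta_i$.

After two standard lemmas, we expand the whitened estimates (Section \ref{sec:decomp}) and exhibit approximate eigenvectors of their ratio (Section \ref{sec:vec}). This reduces the problem to a $k\times k$ matrix (Section \ref{sec:red}), whose law is found in Section \ref{sec:H}.

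\subsection{Prerequisite lemmas}

\begin{Lem}\label{lem:corner}
Fix polynomials $f_0,g_0$, and write $\mu(f)=\int f\,d\mu$. Jointly for finitely many polynomials $f,g$, the matrices
\[
\sqrt m\,\big(E^tf(W_X)E-\mu_X(f)I\big),\quad
\sqrt m\,\big(E^tg(W_Y)E-\mu_Y(g)I\big),\quad
\sqrt m\,E^tf_0(W_X)Qg_0(W_Y)E
\]
converge in law to centred Gaussian matrices $\mathcal G_X(f)$, $\mathcal G_Y(g)$ and $\mathcal N$. The families $\mathcal G_X$, $\mathcal G_Y$ and the matrix $\mathcal N$ are independent. We have
\[
\cov\big(\mathcal G_X(f)_{ij},\mathcal G_X(\tilde f)_{i'j'}\big)
=(\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'})\lim\cov_X(f,\tilde f),
\]
and likewise for $Y$. The entries of $\mathcal N$ are independent with variance $\lim\var_X(f_0)\var_Y(g_0)$. In particular, for fixed integers $a,b\ge0$,
\begin{equation}\label{eq:corner}
E^tW_X^aW_Y^bE=M_{a,X}M_{b,Y}I+O(\eps).
\end{equation}
\end{Lem}

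\begin{proof}
The uniformly distributed frame $O_X^tE$ has the law of $\Xi(\Xi^t\Xi)^{-1/2}$, where $\Xi$ is an $m\times k$ standard Gaussian matrix with rows $\xi_l^t$. The numbers $a_l=f((\Lambda_X)_{ll})-\mu_X(f)$ are bounded and sum to $0$. So, jointly in $f$, the first matrix has the law of
\[
\Big(\frac{\Xi^t\Xi}m\Big)^{-1/2}\Big(\frac1{\sqrt m}\sum_{l=1}^ma_l(\xi_l\xi_l^t-I)\Big)\Big(\frac{\Xi^t\Xi}m\Big)^{-1/2}.
\]
The outer factors tend to $I$, and Lyapunov's central limit theorem gives the limit $\mathcal G_X(f)$. The same holds independently for $Y$.

Let $\Omega$ be an independent Haar element of the group of orthogonal matrices with $\Omega E=E$. Replacing $W_Y$ by $\Omega W_Y\Omega^t$ preserves the joint law and leaves the first two matrices unchanged. It turns the third into $\sqrt m\,L_X^t\Omega L_Y$, where $L_X=Qf_0(W_X)E$ and $L_Y=Qg_0(W_Y)E$. Write $L_X=F_X(L_X^tL_X)^{1/2}$ with $F_X$ an orthonormal frame in the range of $Q$, and likewise for $Y$. By the first paragraph,
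\[
L_X^tL_X=E^tf_0(W_X)^2E-(E^tf_0(W_X)E)^2=\var_X(f_0)I+O(\eps).
\]
Given $W_X$ and $W_Y$, the matrix $F_X^t\Omega F_Y$ has the law of the $k\times k$ corner of a Haar matrix of size $m-k$. It is therefore independent of $(W_X,W_Y)$. By the Gaussian representation above, $\sqrt m\,F_X^t\Omega F_Y$ tends in law to a standard Gaussian matrix. This gives $\mathcal N$. For \eqref{eq:corner}, insert $I=EE^t+Q$ between the two powers.
\end{proof}

\begin{Lem}\label{lem:ritz}
Let $T$ be a symmetric $m\times m$ matrix with $\rank(T-I)\le2k$. Suppose that for each sign there is an $m\times k$ matrix $U_\pm$ with
\[
U_\pm^tU_\pm=I+O(\eps),\qquad(T-\lambda^\pm I)U_\pm=O(\eps).
\]
Then the $k$ largest (sign $+$) and the $k$ smallest (sign $-$) eigenvalues of $T$ equal those of $\lambda^\pm I+U_\pm^t(T-\lambda^\pm I)U_\pm$ up to $O(\eps^2)$.
\end{Lem}

\begin{proof}
By the min--max principle for $(T-\lambda^\pm I)^2$, at least $k$ eigenvalues of $T$ lie within $O(\eps)$ of each of $\lambda^+$ and $\lambda^-$. At least $m-2k$ eigenvalues equal $1$. By (A3), the numbers $\lambda^-<1<\lambda^+$ stay apart, so these three groups make up the spectrum.

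Fix a sign and drop it. Let $\Psi$ hold orthonormal eigenvectors of the group near $\lambda$, so that $(T-\lambda I)\Psi=\Psi\Delta$ with $\Delta=O(\eps)$ diagonal. Write $U=\Psi F+U_\perp$ with $\Psi^tU_\perp=0$. The matrix $(T-\lambda I)U_\perp$ is a projection of $(T-\lambda I)U$, so it is $O(\eps)$. The spectral gap then gives $U_\perp=O(\eps)$. Hence $F^tF=I+O(\eps)$, and by polar decomposition $F=F_0+O(\eps)$ with $F_0$ orthogonal. Thus
\[
U^t(T-\lambda I)U=F^t\Delta F+U_\perp^t(T-\lambda I)U_\perp=F_0^t\Delta F_0+O(\eps^2),
\]
and Weyl's inequality completes the proof.
\end{proof}

\subsection{Decomposition of the whitened estimate}\label{sec:decomp}

In this section $W$ is either $W_X$ or $W_Y$, $M$ is its second spectral moment, and $\hS=P^{1/2}WP^{1/2}$. By \eqref{eq:corner},
\[
A:=E^tWE=I+O(\eps),\qquad E^tW^2E=MI+O(\eps).
\]

\begin{Lem}\label{lem:white}
Let $J=E\Theta^{-1}E^t$ and $\Gamma=J+W^2JW+WJW^2-3M\,WJW$. Then
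\begin{equation}\label{eq:G}
G:=P^{-1/2}\hhS P^{-1/2}=Q+WEA^{-1}E^tW+\Gamma+O(\eps^2).
\end{equation}
In particular $G=Q+WEE^tW+O(\eps)$, and both $G$ and $G^{-1}$ are $O(1)$.
\end{Lem}

\begin{proof}
\emph{The filter.} The matrix $\hS$ has the same spectrum as $W^{1/2}PW^{1/2}$, which is $W$ plus a positive semidefinite matrix of rank at most $k$. Hence $\lambda_i(W)\le\hat\lambda_i\le\lambda_{i-k}(W)\le C$ for $i>k$, and for each fixed $a\ge1$,
\begin{equation}\label{eq:bulk}
\frac1{m-k}\sum_{i>k}\hat\lambda_i^a=\frac1m\operatorname{Trace}(W^a)+O(\eps^2).
\end{equation}
For $s\le k$, the min--max principle gives $\hat\lambda_s\ge\lambda_{\min}(\Theta^{1/2}A\Theta^{1/2})$, so $1/\hat\lambda_s=O(\eps)$. Expanding the sum in Definition \ref{def}, we find $1/(\hht_s-1)=\hat\lambda_s^{-1}\big(1+M/\hat\lambda_s+O(\eps^2)\big)$, that is,
\[
\hht_s-1=\hat\lambda_s\big(1+O(\eps^2)\big)-M .
\]
Let $\Pi=\sum_{s\le k}\hat u_s\hat u_s^t$, and split $W=N+S$ with
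\[
N=P^{-1/2}\hS\,\Pi P^{-1/2},\qquad S=P^{-1/2}\hS(I-\Pi)P^{-1/2}.
\]
Then $\rank N=k$, $0\le N\le W$, $0\le S\le CP^{-1}$ and $SPN=0$. The errors in the $\hht_s$ contribute to $G$ a matrix between $-O(\eps^2)N$ and $O(\eps^2)N$. Since $P^{-1}=Q+J$, we obtain
\begin{equation}\label{eq:G0}
G=Q+J+N-M\,P^{-1/2}\Pi P^{-1/2}+O(\eps^2).
\end{equation}

\emph{Reduction to $k$ columns.} Put $Z=NE$ and $\tilde A=E^tNE$. As $0\le E^tSE\le C\Theta^{-1}$, the matrix $\tilde A=I+O(\eps)$ is invertible. So $Z$ spans the range of $N$, and $P^{1/2}Z$ spans that of $\Pi$. This gives the exact formulas
\begin{equation}\label{eq:nys}
N=Z\tilde A^{-1}Z^t,\qquad P^{-1/2}\Pi P^{-1/2}=Z(Z^tPZ)^{-1}Z^t.
\end{equation}
The relation $0=SPZ=SE\Theta\tilde A+SQZ$ can be written as
\begin{equation}\label{eq:fix}
SE=-SQZ\tilde A^{-1}\Theta^{-1}.
\end{equation}
Thus $SE=O(\eps)$. Multiplying \eqref{eq:fix} on the left by $E^t$ then gives $E^tSE=O(\eps^2)$. Consequently
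\[
\tilde A=A+O(\eps^2),\qquad Z=WE+O(\eps),\qquad SQ=W-N+O(\eps)=W-WEE^tW+O(\eps).
\]
Inserting these in \eqref{eq:fix} yields
\[
Z=WE-SE=WE+(W^2-MW)E\Theta^{-1}+O(\eps^2).
\]
Finally, $Z^tPZ=\tilde A\Theta\tilde A+Z^tQZ$. The first term has inverse $\Theta^{-1}+O(\eps^2)=O(\eps)$ and the second is bounded, so $(Z^tPZ)^{-1}=\Theta^{-1}+O(\eps^2)$. Now \eqref{eq:nys} reads
\begin{align*}
N&=WEA^{-1}E^tW+(W^2-MW)JW+WJ(W^2-MW)+O(\eps^2),\\
P^{-1/2}\Pi P^{-1/2}&=WJW+O(\eps^2),
\end{align*}
and \eqref{eq:G0} becomes \eqref{eq:G}. For the last claim, $G=LL^t+O(\eps)$ with $L=I+QWEE^t$, and both $L$ and $L^{-1}=I-QWEE^t$ are bounded.
\end{proof}

\subsection{Approximate residual eigenvectors}\label{sec:vec}

We attach subscripts $X$ and $Y$ to $A$, $\Gamma$ and $G$. The matrices $T_P$ and $T=G_X^{-1/2}G_YG_X^{-1/2}$ have the same spectrum, since both are similar to $G_X^{-1}G_Y$. Moreover $\rank(T-I)=\rank(\hhS_{Y,P}-\hhS_{X,P})\le2k$.

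Fix a sign and drop it from the notation. From $\lambda+1/\lambda=2M_2$ we get $\zeta-2M_2+2=\zeta/\lambda$ and $2(M_2-1)=\zeta^2/\lambda$. Hence
\begin{equation}\label{eq:ident}
\eta=\zeta(1-\lambda^{-2}),\qquad\frac\zeta\eta=\frac{\pm\lambda}{2\sqrt{M_2^2-1}},\qquad\sigma^2=2(\zeta/\eta)^2v .
\end{equation}
Note that $\eta\ge2\delta$. Our approximate eigenvectors are the columns of
\[
V=(D+\alpha I)E,\qquad\text{where}\quad D=W_Y-W_X,\quad\alpha=\lambda-M_{2,Y}=M_{2,X}-1/\lambda .
\]
By \eqref{eq:corner} we have $E^tDE=O(\eps)$, so $QV=DE+O(\eps)$, and also
\begin{equation}\label{eq:R}
R_X:=E^tW_XV=(\zeta/\lambda)I+O(\eps),\qquad R_Y:=E^tW_YV=\zeta I+O(\eps).
\end{equation}
Lemma \ref{lem:white} now gives
\[
G_XV=(W_Y-W_X/\lambda)E+O(\eps),\qquad G_YV=(\lambda W_Y-W_X)E+O(\eps).
\]
Therefore
\[
(G_Y-\lambda G_X)V=O(\eps),\qquad V^tG_XV=R_Y^t-R_X^t/\lambda+O(\eps)=\eta I+O(\eps).
\]
So, for both signs, $U=\eta^{-1/2}G_X^{1/2}V$ satisfies the hypotheses of Lemma \ref{lem:ritz}. Up to $O(\eps^2)$, the $k$ largest (sign $+$) or smallest (sign $-$) eigenvalues of $T_P$ are thus those of
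\[
K=\lambda I+\eta^{-1}V^t(G_Y-\lambda G_X)V .
\]

\subsection{Dimension reduction}\label{sec:red}

We evaluate the contributions of the three terms of \eqref{eq:G} to $V^t(G_Y-\lambda G_X)V$.

The term $Q$ contributes
\[
-\zeta V^tQV=-\zeta\big(E^tD^2E-(E^tDE)^2\big)=-\zeta E^tD^2E+O(\eps^2).
\]

For the middle term we complete the square:
\[
R^tA^{-1}R=\tau(R+R^t)-\tau^2A+(R-\tau A)^tA^{-1}(R-\tau A).
\]
Take $\tau=\zeta/\lambda$ for $X$ and $\tau=\zeta$ for $Y$. By \eqref{eq:R}, the last summand is then $O(\eps^2)$. Since $R_Y-R_X=E^t(D^2+\alpha D)E$, the contribution is
\[
R_Y^tA_Y^{-1}R_Y-\lambda R_X^tA_X^{-1}R_X
=\zeta E^t\big(2D^2+2\alpha D+(\zeta/\lambda)W_X-\zeta W_Y\big)E+O(\eps^2).
\]
These two contributions add up to $\zeta E^t\Phi E+O(\eps^2)$, because
\[
D^2+2\alpha D+(\zeta/\lambda)W_X-\zeta W_Y=D^2+(2-\beta_X)W_X+(2-\beta_Y)W_Y=\Phi .
\]
The last equality is \eqref{eq:Phi} multiplied out, using $\beta_X+\beta_Y=2M_2+2$.

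Finally, $V^t\Gamma_XV$ is a linear combination of the matrices $(E^tW_X^aV)^t\,\Theta^{-1}(E^tW_X^bV)$ with $a,b\le2$. By \eqref{eq:corner}, each outer factor equals a multiple of $I$ plus $O(\eps)$, and the multiple is a bounded function of the spectral moments. The same holds for $Y$. So the contribution of $\Gamma$ is $\eta\kappa\Theta^{-1}+O(\eps^2)$, where $\kappa$ is a bounded number that depends on the sign and the spectra but \emph{not on $k$, $E$ or $\Theta$}. Altogether,
\begin{equation}\label{eq:K}
K=\lambda I+\frac\zeta\eta\,E^t\Phi E+\kappa\,\Theta^{-1}+O(\eps^2).
\end{equation}

\subsection{Elements of $H$ and their normality}\label{sec:H}

Apply Sections \ref{sec:vec} and \ref{sec:red} to $\tilde P_i$. The matrix $\Phi$ and the number $\kappa$ are unchanged, so
\[
1+\hat\zeta_i=\lambda+\frac\zeta\eta\,\Phi_{i,i}+\frac\kappa{\theta_i}+O(\eps^2).
\]
This is the $i$th diagonal entry of \eqref{eq:K}. The off-diagonal entries of \eqref{eq:K} are $\zeta w_{i,j}+O(\eps^2)$ by definition. Hence $K=I+H+O_p(1/m)$, and Weyl's inequality gives the two expansions in part 2.

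Since $\sqrt m\,\Theta^{-1}\to0$, it also follows that
\begin{equation}\label{eq:H}
\sqrt m\,(H^\pm-\zeta^\pm I)=\frac{\zeta^\pm}{\eta^\pm}\,\sqrt m\,E^t\Phi^\pm E+o_p(1).
\end{equation}
In \eqref{eq:Phi}, the polynomials $\phi_X^\pm,\phi_Y^\pm$ have mean zero under $\mu_X,\mu_Y$, and their coefficients converge. Moreover,
\[
E^t(W_X-I)(W_Y-I)E=E^tW_XQW_YE+(A_X-I)(A_Y-I)=E^tW_XQW_YE+O(\eps^2).
\]
Lemma \ref{lem:corner} with $f_0(x)=g_0(x)=x$ therefore gives, in law and jointly for both signs,
\[
\sqrt m\,E^t\Phi^\pm E\ \longrightarrow\ \mathcal G_X(\lim\phi_X^\pm)+\mathcal G_Y(\lim\phi_Y^\pm)-\mathcal N-\mathcal N^t .
\]
The limit is centred Gaussian, and its entries in different positions $i\le j$ are independent. In position $(i,j)$, the variances are $(1+\delta_{ij})\lim v^\pm$ and the covariance between the two signs is $(1+\delta_{ij})\lim v^0$. Together with \eqref{eq:H}, \eqref{eq:ident} and $\lambda^+\lambda^-=1$, this proves the rest of part 2. Part 1 is the statement about $\hat\zeta_1^\pm$. \qed

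\section{The printed form of the variance}\label{app:var}

This appendix serves only to compare formulas. Put $x=M_{2,X}$, $y=M_{2,Y}$, $s=x+y$ and $q=\sqrt{(s-2)(s+2)}$. Then $\beta_X^+=2x+1-1/\lambda^+$ and $\beta_Y^+=y-x+1+1/\lambda^+$. Hence $v^+=b_0+b_1/\lambda^++b_2/(\lambda^+)^2$, where
\begin{align*}
b_0&=4x^3+x^2y-2xy^2+y^3+2x^2+2y^2-s\\
&\qquad-2(2x+1)M_{3,X}-2(y-x+1)M_{3,Y}+M_{4,X}+M_{4,Y},\\
b_1&=-4x^2-2xy+2y^2+2s+2M_{3,X}-2M_{3,Y},\\
b_2&=s-2 .
\end{align*}
Since $2\lambda^+=s+q$ and $2(\lambda^+)^2=s^2-2+sq$, formula \eqref{eq:sigma} becomes
\[
(\sigma^+)^2=\frac{2(\lambda^+)^2v^+}{q^2}=\frac{(s^2-2)b_0+sb_1+2b_2}{q^2}+\frac{sb_0+b_1}{q}.
\]
Multiplied out, the two numerators are the two polynomials displayed in Theorem 2.1 of Part III.

\end{document}
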